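\documentclass[conference,10pt,onecolumn]{IEEEtran}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}
\newtheorem{interpretation}[thm]{Interpretation}
\newtheorem{rem}[thm]{Remark}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\operatorname{Vol}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\End}{\operatorname{End}}

\begin{document}

\title{Asymptotically Minimal Theta Series from\\ Barnes--Wall Lattices and Their Tensor Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the lattice theta series that bounds both the receiver's error probability and the eavesdropper's correct decision probability in a Gaussian wiretap channel. We prove that the Barnes--Wall lattices minimize this series, constant term included, among all lattices of the same dimension and volume, up to a factor that tends to one uniformly over all noise variances as the dimension grows. We also prove that every stable lattice over $\Z[i]$ becomes optimal in this sense, outside a shrinking window around the critical variance, once it is tensored with a Barnes--Wall lattice of growing dimension. That dimension need only be polylogarithmic in the rank of the given lattice.
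\end{abstract}

\section{Introduction}

In lattice coset coding, the sender holds two nested lattices $\Lambda_e\subset\Lambda_b\subset\R^N$, identifies the message with a coset of $\Lambda_e$ in $\Lambda_b$, and transmits a random point $\mathbf{x}$ of that coset. The receiver Bob and the eavesdropper Eve observe
$$
\mathbf{y}_b=\mathbf{x}+\mathbf{n}_b,\qquad \mathbf{y}_e=\mathbf{x}+\mathbf{n}_e,
$$
with white Gaussian noises of variances $\sigma_b^2$ and $\sigma_e^2$. The standard upper bounds for the receiver's error probability (REP) and the eavesdropper's correct decision probability (ECDP) are both governed by the series
$$
\psi_\Lambda(x)=\sum_{v\in\Lambda}e^{-x\|v\|^2},
$$
where $x>0$ depends on the noise. Once the dimension and the volume are fixed, a code designer therefore asks for three things:
\begin{itemize}
\item[i)] The value $\psi_\Lambda(x)$ should be as small as possible.
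\item[ii)] One lattice should serve for all $x$, since the noise varies.
\item[iii)] The lattice should be explicit.
\end{itemize}

Karrila and Hollanti \cite{KH} showed that skewing an orthogonal lattice lowers $\psi$ at every $x$, with the Gosset lattice $E_8$ as their example. This leaves open how far skewing can take us. Lattices that are exactly optimal for all $x$ are known in dimensions $2$, $8$ and $24$ \cite{Mon,CKMRV}, and a recent preprint treats dimension $4$ \cite{LW}. There is none in dimension $3$ \cite{SS}.

In high dimensions the benchmark is Siegel's average $1+(\pi/x)^{N/2}$ of $\psi_\Lambda(x)$ over lattices of volume one \cite{Sie}, which asymptotically cannot be beaten \cite{CdCI}. Averaging also gives the lattices of large secrecy gain in \cite{BS,OSB} and the lattices of vanishing flatness factor in \cite{LLBS}, where the problem of an explicit construction is raised. Constructions from number fields come within a constant gap \cite{LVL}. Polar lattices reach the secrecy capacity \cite{LYL}, but they are designed for a given noise level and analyzed through mutual information rather than $\psi$. For a lattice given in advance, the general tool is the reverse Minkowski theorem \cite{RS24} (see also \cite{LRR}). It uses the volumes of sublattices to locate the point where $\psi$ becomes bounded, up to a factor polylogarithmic in $N$. The lattice $\Z^N$ shows that an unbounded factor must be lost.

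Our approach is to tensor with $E_8$ repeatedly, over the Gaussian integers. Starting from $\Z[i]$ or $D_4$, this produces the Barnes--Wall lattices $B_m$, of dimension $2^{m+1}$ and volume one. The results are as follows; the terms are defined in Sections \ref{sec:prelim} and \ref{sec:E8}.
\begin{itemize}
\item[i)] For every $\Z[i]$-lattice $M$, the lattice $E_8\otimes M$ is at least as good as four orthogonal copies of $M$ at every noise level, and the gain can be bounded from below (Theorem \ref{thm:key}).
\item[ii)] Let $L$ be a stable $\Z[i]$-lattice of rank $r$, and let $2^m$ grow faster than a fixed power of $\log 2r$. For every fixed $x\ne\pi$, the psi function of $B_m\otimes L$ is then asymptotic to the lower bound $\max\{1,(\pi/x)^{N/2}\}$ (Theorem \ref{thm:stable}). For any fixed $\Z[i]$-lattice $L$, stable or not, the sublattice volumes of $L$ give the exact asymptotics at all but finitely many $x$ (Corollary \ref{cor:all}). So the loss in the reverse Minkowski theorem disappears after tensoring.
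\item[iii)] For the Barnes--Wall lattices themselves no noise level has to be excluded. There are $\epsilon_m\to0$ such that
$$
\psi_{B_m}(x)\le(1+\epsilon_m)\,\psi_\Lambda(x)
$$
for all $x>0$ and all lattices $\Lambda$ of the same dimension and volume (Theorem \ref{thm:main}).
\end{itemize}

The proofs start from the translation lemma of \cite{KH}. We analyze its cases of near equality with the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao \cite{GGMT}. The idea of combining that theorem with the symmetries of a recursively built code is due to Abbe, Sandon, Shashkov and Viazovska \cite{ASSV}, who applied it to Reed--Muller codes.

\section{Preliminaries}\label{sec:prelim}

This section fixes the notation and states the known results that we use. Logarithms are natural unless a base is shown. We write $H$ for Shannon entropy and $I$ for mutual information.

\begin{definition}
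A \textit{lattice} is a discrete subgroup $\Lambda$ of a Euclidean space. Its volume $\vol(\Lambda)$ and its dual $\Lambda^\star$ are taken inside its span, and $\vol(\{0\})=1$. For $t>0$ we put
$$
\ell_\Lambda(t)=\log\psi_\Lambda(\pi t).
$$
\end{definition}

For a lattice of dimension $N$, the Poisson formula gives
\begin{equation}\label{poisson}
\psi_\Lambda(\pi t)=\frac{t^{-N/2}}{\vol(\Lambda)}\,\psi_{\Lambda^\star}(\pi/t),
\qquad\text{and hence}\qquad
\psi_\Lambda(\pi t)\ge\max\Big\{1,\frac{t^{-N/2}}{\vol(\Lambda)}\Big\}.
\end{equation}

\begin{interpretation}
The bounds for the ECDP and the REP considered in \cite{OSB,KH} can be written as
\begin{equation}\label{bounds}
P_{c,e}\le\frac{1+\varepsilon_{\Lambda_e}(\sigma_e)}{[\Lambda_b:\Lambda_e]},
\qquad
P_{e,b}\le\frac12\Big(\psi_{\Lambda_b}\Big(\frac1{8\sigma_b^2}\Big)-1\Big),
\end{equation}
where
$$
\varepsilon_\Lambda(\sigma)=\frac{\vol(\Lambda)}{(2\pi\sigma^2)^{N/2}}\,\psi_\Lambda\Big(\frac1{2\sigma^2}\Big)-1=\psi_{\Lambda^\star}(2\pi^2\sigma^2)-1
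$$
is the \textit{flatness factor}. When it vanishes, Eve does no better than a blind guess. It also controls her information about the message \cite{LLBS}.
\end{interpretation}

We will often use the Gibbs inequality. If $X$ takes values in a countable set $S$ and $f$ is positive and summable on $S$, then
\begin{equation}\label{gibbs}
H(X)\le-\E\log f(X)+\log\sum_{v\in S}f(v).
\end{equation}

\begin{lemma}\label{lem:translate}
Let $\Lambda$ be a lattice and $x,t>0$.
\begin{itemize}
\item[a)] For every vector $u$, we have $\sum_{v\in\Lambda}e^{-x\|v+u\|^2}\le\psi_\Lambda(x)$.
\item[b)] Let $W$ be spanned by vectors of $\Lambda$, and let $\Lambda'$ be the projection of $\Lambda$ onto $W^\perp$. Then $\psi_\Lambda(x)\le\psi_{\Lambda\cap W}(x)\psi_{\Lambda'}(x)$.
\item[c)] Suppose that, given the value of a finite random variable $Y$, the random vector $X$ lies in one translate of a lattice $\Lambda_Y$. Then $H(X|Y)\le\pi t\,\E\|X\|^2+\E\,\ell_{\Lambda_Y}(t)$.
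\end{itemize}
\end{lemma}

\begin{proof}
Part a) is \cite[Lemma III.1]{KH}; a component of $u$ orthogonal to $\Lambda$ only decreases the sum. Part b) follows by applying a) to each coset of $\Lambda\cap W$, as in the proof of the skewing theorem in \cite{KH}. Part c) combines a) with \eqref{gibbs} for $f(v)=e^{-\pi t\|v\|^2}$.
\end{proof}

\begin{definition}
A \textit{$\Z[i]$-lattice} is a lattice $L$ in a Hermitian space with $iL=L$. Its rank over $\Z[i]$ is denoted by $\rk L$, so its dimension is $2\rk L$. Tensor products of such lattices are taken over $\Z[i]$, and are generated by the Kronecker product of the generator matrices. We write $\phi=1+i$, so that $|\phi|^2=2$ and $\phi^2L=2L$.
\end{definition}

The dual of a $\Z[i]$-lattice coincides with its Hermitian dual. Hence $(M\otimes L)^\star=M^\star\otimes L^\star$. Also $\vol(M\otimes L)=\vol(M)^{\rk L}\vol(L)^{\rk M}$. Since $i\equiv1$ modulo $\phi$, every subgroup between $\phi L$ and $L$ is a $\Z[i]$-lattice.

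\begin{definition}
A lattice is \textit{stable} if it has volume $1$ and all its sublattices, of any dimension, have volume at least $1$.
\end{definition}

The dual of a stable lattice is stable. Every nonzero lattice $L$ has a unique \textit{canonical filtration} $0=L_0\subset\dots\subset L_h=L$ by primitive sublattices, in which the projection of $L_j$ orthogonally to $L_{j-1}$ equals $\sqrt{z_j}\,S_j$ with $S_j$ stable and $z_1<\dots<z_h$; see \cite{Gra,RS24}. We call $z_1,\dots,z_h$ the \textit{scales} of $L$. If $L$ is a $\Z[i]$-lattice, then by uniqueness so are all $L_j$ and $S_j$, and $\vol(L_k)=\prod_{j\le k}z_j^{\rk S_j}$.

\begin{thm}[Regev and Stephens-Davidowitz \cite{RS17,RS24}]\label{thm:RS}
The following hold.
\begin{itemize}
\item[a)] Any two sublattices $K,K'$ of a lattice satisfy $\psi_K(x)\psi_{K'}(x)\le\psi_{K+K'}(x)\psi_{K\cap K'}(x)$ for all $x>0$.
\item[b)] A stable lattice $\Lambda$ of dimension $N$ satisfies $\psi_\Lambda(\pi t)\le3/2$ for $t\ge100(\log N+2)^2$.
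\end{itemize}
\end{thm}

For a random element $X$ of a finite vector space over $\F_2$, put $d(X)=H(X+X')-H(X)$, where $X'$ is an independent copy of $X$.

\begin{thm}[Gowers, Green, Manners and Tao \cite{GGMT}]\label{thm:PFR}
Let $X,Y$ be random elements of a finite vector space over $\F_2$.
\begin{itemize}
\item[a)] There is a subspace $U$ such that, with $\bar X=X\bmod U$,
$$
H(\bar X)+\big(\log|U|-H(X|\bar X)\big)\le11\,d(X).
$$
\item[b)] The average of $d(X\,|\,X+Y=z)$ over the law of $X+Y$ is at most
$$
2\big(H(X)+H(Y)+H(X+Y)\big)-3H(X,Y).
$$
\end{itemize}
\end{thm}

\begin{proof}
Part a) is \cite[Theorem 1.8]{GGMT} for two copies of $X$, because its left side is twice the entropic Ruzsa distance from $X$ to the uniform law on $U$. Part b) is the entropic Balog--Szemer\'edi--Gowers lemma \cite[Lemma A.2]{GGMT}. Here we use that, given $X+Y=z$, the variable $Y$ is a translate of $X$.
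\end{proof}

Both terms on the left of a) are nonnegative. If $X$ is supported on a coset of a subspace, we may translate $X$ and take $U$ inside that subspace.

\section{Tensoring a lattice with $E_8$}\label{sec:E8}

In this section we compare $E_8\otimes M$ with four orthogonal copies of $M$. We use the tensor description of the Barnes--Wall lattices \cite{BW,For,NRS}.

\begin{definition}
Let $D=\{(u_1,u_2)\in\Z[i]^2:u_1\equiv u_2 \bmod\phi\}$, with basis $g_1=(\phi,0)$, $g_2=(1,1)$. The \textit{Barnes--Wall lattice} of rank $n=2^m$ is
$$
B_m=2^{-m/4}D^{\otimes m}=2^{-m/4}\begin{pmatrix}\phi&1\\0&1\end{pmatrix}^{\otimes m}\Z[i]^n .
$$
\end{definition}

Thus $B_0=\Z^2$, the lattice $B_1$ is a scaled $D_4$, and $B_2=E_8$. The generator matrices are upper triangular. Throughout, $n=2^m$ and $V=D/\phi D\cong\F_2^2$.

\begin{lemma}\label{lem:BW}
Let $L$ be a nonzero $\Z[i]$-lattice.
\begin{itemize}
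\item[a)] We have $\vol(B_m)=1$, and $(B_m\otimes L)^\star$ is isometric to $B_m\otimes L^\star$.
\item[b)] The minimal squared norm of $B_m\otimes L$ is at least $\sqrt n$ times that of $L$.
\item[c)] The unitary automorphisms of $D$ induce all of $\mathrm{GL}(V)$, and $\mathrm{GL}(V)$ spans $\End(V)$.
\end{itemize}
\end{lemma}

\begin{proof}
a) We have $\vol(D)=2$, and all Hermitian products in $D$ are divisible by $\phi$. Comparing volumes gives $D^\star=\phi^{-1}D$. So $B_m^\star$ is $B_m$ multiplied by a complex number of modulus one.

b) A nonzero vector of $D\otimes L$ either has two nonzero components in $L$ or has a nonzero component in $\phi L$. Tensoring with $B_1$ therefore multiplies the minimal squared norm by at least $\sqrt2$.

c) The maps $(u_1,u_2)\mapsto(iu_1,u_2)$ and $(u_1,u_2)\mapsto\phi^{-1}(u_1+u_2,u_1-u_2)$ are unitary. They send $(g_1,g_2)$ to $(ig_1,ig_1+g_2)$ and to $(g_2,-ig_1)$. Modulo $\phi$ they are a shear and a swap, which generate $\mathrm{GL}_2(\F_2)$. The identity, the two shears and an element of order three are linearly independent.
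\end{proof}

Let $M$ be a $\Z[i]$-lattice. Applying the definition of $D$ twice shows that $B_2\otimes M$ consists of the vectors
\begin{equation}\label{coords}
X=2^{-1/2}(u_1,u_2,u_3,u_4),\qquad u_j\in M,\quad u_1\equiv u_2\equiv u_3\equiv u_4 \bmod\phi M,\quad \textstyle\sum_ju_j\in2M .
\end{equation}
To such a vector we attach the residues
$$
c=u_1\bmod\phi M,\qquad x_j=u_j\bmod 2M,\qquad y=x_1+x_2=x_3+x_4 .
$$

\begin{lemma}\label{lem:three}
Let $X$ be a random vector of $B_2\otimes M$ with finite second moment. Let $t>0$, $A=\ell_M(t)$ and $e_j=\frac\pi2\E\|u_j\|^2$. Then
\begin{align}
H(u_j|c)&\le te_j+A,\label{ent1}\\
H(u_j|x_j)&\le te_j/2+A,\label{ent2}\\
H(c)+H(u_j|c)+H(u_j|x_j)&\le2te_j+2A.\label{ent3}
\end{align}
\end{lemma}

\begin{proof}
The first two bounds are Lemma \ref{lem:translate}c) for $u_j/\phi$ and for $u_j/2$. For the third, let $u_j'$ be a conditionally independent copy of $u_j$ given $x_j$. The left side of \eqref{ent3} equals $H(u_j,u_j')$. The two vectors $(u_j\pm u_j')/2$ lie in $M$ and determine the pair. Their mean squared norms add up to $\E\|u_j\|^2$. Apply Lemma \ref{lem:translate}c) to each of them.
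\end{proof}

We can now state the inequality on which the paper rests. We explain its meaning before proving it. From here on, $p=1/92$.

\begin{thm}\label{thm:key}
For every $\Z[i]$-lattice $M$ and all $s,t>0$,
\begin{equation}\label{key}
\tfrac14\,\ell_{B_2\otimes M}\big((1-p)t+ps\big)\le(1-2p)\,\ell_M(t)+p\max_{\phi M\subset K\subset M}J(K),
\end{equation}
where $J(K)=\ell_K(s)+\ell_K(t/2)-\log[K:\phi M]$.
\end{thm}

\begin{interpretation}
Take $s=t$. Clearly $\ell_K(t)\le\ell_M(t)$. Since $\phi^{-1}K$ is a union of $[K:\phi M]$ translates of $M$, we also have $\ell_K(t/2)-\log[K:\phi M]\le\ell_M(t)$. Hence
$$
\psi_{E_8\otimes M}(x)\le\psi_M(x)^4\qquad\text{for all }x>0.
$$
The theorem says that the gain is large unless a single $K$ makes both estimates nearly tight. Taking $s<t$ will let us turn this gain into a shift of the noise level.
\end{interpretation}

\begin{IEEEproof}[Proof of Theorem \ref{thm:key}]
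Put $t'=(1-p)t+ps$ and $A=\ell_M(t)$. Draw $X\in B_2\otimes M$ with probability proportional to $e^{-\pi t'\|X\|^2}$. Its law is invariant under permutations of the $u_j$. Write
$$
\mathcal E=\tfrac\pi2\E\|u_1\|^2,\qquad b=H(x_1|c),\qquad w=H(u_1|x_1),
$$
$$
\gamma=t\mathcal E+A-b-w,\qquad \kappa=3b-H(x_1,x_2,x_3|c).
$$
Then $\gamma\ge0$ by \eqref{ent1}, and $\kappa\ge0$ by subadditivity.

Given $x_1,\dots,x_4$, the vectors $u_j$ are independent, and the law of $u_j$ depends only on $x_j$. Also $x_4=x_1+x_2+x_3$. Therefore, by \eqref{ent3},
$$
H(X)=\big(H(c)+b+2w\big)+2(b+w)-\kappa\le4t\mathcal E+4A-(2\gamma+\kappa).
$$
On the other hand, $H(X)=\ell_{B_2\otimes M}(t')+4t'\mathcal E$. Hence
\begin{equation}\label{step0}
\ell_{B_2\otimes M}(t')\le4A+4p(t-s)\mathcal E-(2\gamma+\kappa).
\end{equation}
It remains to bound $2\gamma+\kappa$ from below.

First, we find the sublattice $K$. Put $\omega=(c,y)$. Given $\omega$, the residues $x_1$ and $x_3$ are independent and identically distributed. Indeed, they range freely over the classes above $c$, with weight $\rho(x_1)\rho(x_1+y)\rho(x_3)\rho(x_3+y)$, where $\rho$ is the Gaussian mass of a class. Thus
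$$
H(y|c)+2H(x_1|\omega)=3b-\kappa,\qquad H(y|c)+H(x_1|\omega)=H(x_1,x_2|c)\le2b .
$$
It follows that
\begin{equation}\label{step1}
H(x_1|\omega)\ge b-\kappa,\qquad H(y|c)\le b+\kappa .
\end{equation}
By symmetry, $H(x_1+x_3|\omega)\le H(x_1+x_3|c)=H(y|c)$. So $H(x_1+x_3|\omega)-H(x_1|\omega)\le2\kappa$.

For each value of $\omega$, apply Theorem \ref{thm:PFR}a) to the conditional law of $x_1$. This gives a subspace $U\subset\phi M/2M$ depending on $\omega$. Denote reduction modulo $U$ by a bar. After averaging over $\omega$, the quantities
$$
\alpha=H(\bar x_1|\omega),\qquad\beta=\E\log|U|-H(x_1|\omega,\bar x_1)
$$
satisfy $\alpha+\beta\le22\kappa$. Define the random lattice $K$ by $\phi K/2M=U$. Then $\phi M\subset K\subset M$ and $[K:\phi M]=|U|$.

Next, we bound $\ell_K(s)$ from below. Given $(\omega,\bar x_1)$, the vector $u_1/\phi$ lies in a translate of $K$. By Lemma \ref{lem:translate}c) and \eqref{step1},
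$$
s\mathcal E+\E\,\ell_K(s)\ge H(u_1|\omega,\bar x_1)=H(x_1|\omega)+w-\alpha\ge b+w-\kappa-\alpha .
$$
In other words,
\begin{equation}\label{step2}
(t-s)\mathcal E+A-\E\,\ell_K(s)\le\gamma+\kappa+\alpha .
\end{equation}

Finally, we bound $\ell_K(t/2)$ from below. For a class $a\in M/\phi M$, put $f(a)=\sum_{u\in a}e^{-\pi t\|u\|^2/2}$. By \eqref{gibbs}, $b+w=H(u_1|c)\le t\mathcal E+\E\log f(c)$. That is, $\E\log f(c)\ge A-\gamma$. The unitary map
$$
(u_1,u_2,u_3,u_4)\mapsto\phi^{-1}(u_1+u_3,\;u_1-u_3,\;u_2+u_4,\;u_2-u_4)
$$
preserves the conditions in \eqref{coords}. Indeed, the new entries lie in $M$, their differences lie in $2\phi^{-1}M=\phi M$, and their sum $2\phi^{-1}(u_1+u_2)$ lies in $2M$. It is thus an automorphism of $B_2\otimes M$, so
$$
c'=\phi^{-1}(u_1+u_3)\bmod\phi M
$$
has the same law as $c$.

The class $c'$ carries the same information as $x_1+x_3$. Given $\omega$ and $\bar x_1+\bar x_3$, it is confined to the classes inside one coset of $K$. By Lemma \ref{lem:translate}a), the sum of $f$ over these classes is at most $\psi_K(\pi t/2)$. So \eqref{gibbs} gives
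$$
\E\,\ell_K(t/2)\ge\E\log f(c')+H(x_1+x_3\,|\,\omega,\bar x_1+\bar x_3).
$$
Conditioning also on $x_3$ shows that the last entropy is at least $H(x_1|\omega,\bar x_1)=\E\log|U|-\beta$. Hence
\begin{equation}\label{step3}
A-\E\big(\ell_K(t/2)-\log[K:\phi M]\big)\le\gamma+\beta .
\end{equation}

Adding \eqref{step2} and \eqref{step3}, we obtain
$$
(t-s)\mathcal E+2A-\max_KJ(K)\le2\gamma+23\kappa\le23(2\gamma+\kappa).
$$
Insert this in \eqref{step0}. Since $4p=1/23$, the terms containing $\mathcal E$ cancel, and \eqref{key} follows.
\end{IEEEproof}

\section{Tensoring a stable lattice with a Barnes--Wall lattice}

In this section we iterate Theorem \ref{thm:key} and show that the lower bound in \eqref{poisson} is reached.

\begin{thm}\label{thm:stable}
There is an absolute constant $C$ with the following property. Let $L$ be a stable $\Z[i]$-lattice of rank $r\ge1$, let $n=2^m$ and $N=2nr$, and put
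$$
\delta=C(\log2r)^4\,n^{-1/700}.
$$
If $t>0$ and $\tau=\max\{t,1/t\}\ge1+\delta$, then
$$
1\le\frac{\psi_{B_m\otimes L}(\pi t)}{\max\{1,t^{-N/2}\}}\le1+e^{-\pi(\tau-1-\delta)\sqrt n}.
$$
\end{thm}

\begin{cor}\label{cor:all}
Fix a nonzero $\Z[i]$-lattice $L$ with scales $z_1,\dots,z_h$, and fix $t>0$ different from all $1/z_j$. As $m\to\infty$,
$$
\psi_{B_m\otimes L}(\pi t)=(1+o(1))\Big(\max_{K\subset L}\frac{t^{-\rk K}}{\vol(K)}\Big)^{n},
$$
where $K$ runs over all $\Z[i]$-sublattices of $L$, including $\{0\}$.
\end{cor}

\begin{interpretation}\label{int:stable}
Let the noise variances, the scaling factor $a$ and the lattice $L$ be fixed, and let $m\to\infty$.
\begin{itemize}
\item[i)] Suppose that $L$ is stable. The flatness factor of $a(B_m\otimes L)$ tends to zero if $a^2<2\pi\sigma_e^2$, and the REP bound in \eqref{bounds} tends to zero if $a^2>8\pi\sigma_b^2$. By \eqref{poisson}, no sequence of lattices of volume $a^N$ has a better threshold in either case.
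\item[ii)] Stability is also necessary. If $\vol(L)=1$ and $L$ is not stable, then $z_1<1$, and $\psi_{B_m\otimes L}(\pi t)\to\infty$ for $1<t<1/z_1$. This gives one precise form of the conjectured link between stability and a small flatness factor that is recorded in \cite{FHN}.
\item[iii)] Let $L\subset\C^r$ have full rank, and suppose that an invertible matrix $P$ acts on each block of $r$ symbols before Eve's noise is added. This covers block fading and multiple antennas. Eve then faces the lattice $B_m\otimes PL$. Its flatness factor tends to zero if every nonzero $\Z[i]$-sublattice $K$ of $(PL)^\star$ has $2\pi\sigma_e^2\vol(K)^{1/\rk K}>1$. It tends to infinity if this quantity is less than $1$ for some $K$.
\end{itemize}
\end{interpretation}

For the proofs, note first that Lemma \ref{lem:translate}b), applied along the canonical filtration of a $\Z[i]$-lattice $L$, gives
\begin{equation}\label{filt}
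\ell_{B_m\otimes L}(t)\le\sum_j\ell_{B_m\otimes S_j}(z_jt).
\end{equation}
Fix $r$ and define
$$
F_m(t)=\sup_L\frac{\ell_{B_m\otimes L}(t)}{n\rk L},
$$
where $L$ runs over the nonzero stable $\Z[i]$-lattices of rank at most $r$. The function $F_m$ is nonincreasing. By \eqref{poisson} and Lemma \ref{lem:BW}a),
\begin{equation}\label{sym}
F_m(t)=F_m(1/t)-\log t,\qquad\text{and hence}\qquad F_m(s)\le F_m(t)+\log(t/s)\quad\text{for }s\le t.
\end{equation}
Theorem \ref{thm:key} becomes a recursion for these functions of one variable.

\begin{lemma}\label{lem:rec}
For all $s,t>0$,
\begin{equation}\label{rec}
F_{m+2}\big((1-p)t+ps\big)\le(1-2p)F_m(t)+p\sup_{1\le z\le2}\Big[F_m(zs)+F_m\Big(\frac2{zt}\Big)-\log t\Big].
\end{equation}
\end{lemma}

\begin{proof}
Let $L$ be stable of rank at most $r$, and apply Theorem \ref{thm:key} to $M=B_m\otimes L$. By Theorem \ref{thm:RS}a) and the dimension formula for subspaces,
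$$
J(K)+J(K')\le J(K+K')+J(K\cap K').
$$
So the sum of two maximizers of $J$ is a maximizer, and there is a unique largest one, $K$. It is invariant under every unitary automorphism of $M$. By Lemma \ref{lem:BW}c), the subspace $K/\phi M$ of $V^{\otimes m}\otimes(L/\phi L)$ is then invariant under $\End(V^{\otimes m})\otimes1$. Hence it has the form $V^{\otimes m}\otimes W$. This means that $K=B_m\otimes L'$ for some $L'$ with $\phi L\subset L'\subset L$.

Let $z_j$ and $S_j$ come from the canonical filtration of $L'$, and put $r_j=\rk S_j$. The first piece is a sublattice of the stable lattice $L$, so $z_1\ge1$. The dual of the last piece is a sublattice of $(\phi L)^\star$, which is isometric to $2^{-1/2}L^\star$. Since $L^\star$ is stable, $z_h\le2$. Comparing volumes gives $\log[L':\phi L]=\sum_jr_j\log(2/z_j)$. By \eqref{filt},
$$
J(K)\le n\sum_jr_j\big[F_m(z_js)+F_m(z_jt/2)-\log(2/z_j)\big].
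$$
By \eqref{sym}, each bracket equals the bracket in \eqref{rec} at $z=z_j$. Now divide \eqref{key} by $n\rk L$.
\end{proof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:stable}]
Put $T=400(\log2r+2)^2$. We first show that
\begin{equation}\label{start}
F_m(t)\le e^{-t}\qquad\text{for all $m$ and all }t\ge T.
\end{equation}
Nonzero vectors of a stable lattice have norm at least $1$. So Theorem \ref{thm:RS}b) gives $F_0(t)\le\frac12e^{-\pi(t-T/4)}$ for $t\ge T/4$. Lemma \ref{lem:translate}b) gives
$$
F_1(t)\le\tfrac12F_0(\sqrt2\,t)+\tfrac12F_0(t/\sqrt2)\le F_0(t/\sqrt2).
$$
This proves \eqref{start} for $m=0,1$. For $s=t$, the bracket in \eqref{rec} is at most $F_m(t)+F_m(1/t)-\log t=2F_m(t)$. Hence $F_{m+2}\le F_m$, and \eqref{start} follows. In particular, all $F_m$ are finite by \eqref{sym}.

Next, we show that $F_m(1)$ becomes small. Define
$$
G_0(t)=\tfrac12\log\big(1+9T^2t^{-1}+t^{-2}\big),\qquad
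G_{k+1}(t)=(1-p)G_k(t)+p\max\{G_k(2t),\,G_k(2/t)-\log t\}.
$$
By induction, each $G_k$ is a convex function of $\log t$ and satisfies $G_k(t)=G_k(1/t)-\log t$.

We claim that $F_m\le G_k$ whenever $m\ge2k$. For $t\ge T$, \eqref{start} gives $e^{2F_m(t)}\le1+4/t$. For $1\le t\le T$, \eqref{sym} gives $e^{2F_m(t)}\le e^2T^2/t^2\le9T^2/t$. Thus $F_m\le G_0$ for $t\ge1$, and by symmetry for all $t$. For the inductive step, use \eqref{rec} with $s=t$ and bound $F_m$ by $G_k$. The bracket is then convex in $\log z$, so it is largest at $z=1$ or $z=2$. This gives $F_{m+2}\le G_{k+1}$.

By convexity, $G_k(t/2)-G_k(2t)$ is nonincreasing in $t$, and it equals $\log2$ at $t=1$. Also $G_k(2/t)-\log t=G_k(t/2)-\log2$. So for $t\ge1$ the maximum defining $G_{k+1}(t)$ is $G_k(2t)$. By induction, $G_k(t)\le5T^2(1-p/2)^k/t$ for $t\ge1$. With $k_0=\lceil184\log(30T^2)\rceil$ we conclude that
\begin{equation}\label{small}
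F_m(1)\le1/6<\log(6/5)\qquad\text{for }m\ge2k_0 .
\end{equation}

Now we move the noise level towards $1$. Put $q=459/460$. We claim that
\begin{equation}\label{contract}
F_{m+2}(1+qu)\le F_m(1+u)\qquad\text{for }m\ge2k_0,\ u\ge0 .
\end{equation}
Take $t=1+u$ and $s=(1+4t)/5$. Then $1\le s\le t$ and $(1-p)t+ps=1+qu$. It suffices to show that the bracket in \eqref{rec} is at most $2F_m(t)$ for each $z\in[1,2]$.

If $zs\ge t$, the bracket is at most $F_m(t)+F_m(1/t)-\log t=2F_m(t)$. If $zs<t$, then by \eqref{sym} it is at most
$$
F_m(s)+F_m(2s/t^2)-\log t\le F_m(t)+F_m(2s/t^2)-\log s .
$$
For $t\le5/4$ we have $2s/t^2\ge t$, so $F_m(2s/t^2)\le F_m(t)$, as needed. For $t>5/4$ we have $s\ge6/5$ and $s^2\ge\frac35t^2$. Then \eqref{sym} and \eqref{small} give
$$
F_m(2s/t^2)\le\log\Big(\frac65\max\Big\{1,\frac{t^2}{2s}\Big\}\Big)\le\log s .
$$
This proves \eqref{contract}.

Finally, let $k=\lfloor m/2\rfloor$, $u=T+\log n$ and $\delta_0=q^{k-k_0}u$. Then $F_m(1+\delta_0)\le e^{-u}$. This follows from \eqref{contract} and \eqref{start} if $k\ge k_0$, and from \eqref{start} alone otherwise. We have $q^{-k_0}=O(T)$ and $q^k=O(n^{-1/640})$, so $\delta_0\le\delta$ for a suitable absolute constant $C$. Therefore
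$$
\ell_{B_m\otimes L}(1+\delta)\le nre^{-u}=re^{-T}\le\log2 .
$$
By Lemma \ref{lem:BW}b), nonzero vectors of $B_m\otimes L$ have squared norm at least $\sqrt n$. Hence, for $t\ge1+\delta$,
$$
\psi_{B_m\otimes L}(\pi t)-1\le e^{-\pi(t-1-\delta)\sqrt n}\big(\psi_{B_m\otimes L}(\pi(1+\delta))-1\big)\le e^{-\pi(t-1-\delta)\sqrt n}.
$$
The case $1/t\ge1+\delta$ follows by applying this to $L^\star$ and using \eqref{poisson}, which also gives the lower bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:all}]
The lower bound is \eqref{poisson} for the sublattices $B_m\otimes K$. By \eqref{filt} and Theorem \ref{thm:stable},
$$
\psi_{B_m\otimes L}(\pi t)\le(1+o(1))\prod_{j:\,tz_j<1}(tz_j)^{-n\rk S_j}.
$$
The product equals $(t^{-\rk L_k}/\vol(L_k))^n$, where $k$ is the number of scales below $1/t$.
\end{IEEEproof}

\section{Optimality at all noise levels}

Theorem \ref{thm:stable} leaves out a window around $t=1$, the point where the secrecy gain is evaluated \cite{BS}. In this section we close the window for $B_m$. This cannot be done for every stable $L$, since for $L=\Z[i]^r$ the psi function is the $r$th power of that of $B_m$.

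For a nonzero linear form $\lambda$ on $V$, let $\lambda^{(j)}:V^{\otimes k}\to V^{\otimes(k-1)}$ be the map that applies $\lambda$ to the $j$th factor. There are three such forms, and any two of them are a basis of the dual of $V$.

\begin{lemma}\label{lem:iso}
Let $U\subset V^{\otimes k}$ be a subspace of dimension $d\ge1$. Suppose that
$$
\dim\lambda^{(j)}U+\dim\lambda'^{(j)}U\le d+\eta
$$
for all $j$ and all distinct nonzero forms $\lambda,\lambda'$. Then $d\log_2(2^k/d)\le3k\eta$.
\end{lemma}

\begin{proof}
Fix $j$ and let $\End(V)$ act on the $j$th factor. A pair $(\lambda,\lambda')$ identifies $V^{\otimes k}$ with a sum of two copies of $V^{\otimes(k-1)}$. Let $P\in\End(V)$ be the projection onto the first copy. Both $U$ and $PU$ lie in $\lambda^{(j)}U\oplus\lambda'^{(j)}U$, so $\dim(U+PU)\le d+\eta$. Every idempotent of rank one arises in this way, and three suitable ones span $\End(V)$ together with the identity. So the span $U_j$ of $\End(V)U$ has dimension at most $d+3\eta$.

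Index the coordinates of $V^{\otimes k}$ by the cube $\{0,1\}^k$, ordered lexicographically. For a subspace $W$, let $\mathrm{in}(W)$ be the set of first nonzero positions of its nonzero elements, so that $|\mathrm{in}(W)|=\dim W$. The space $U_j$ is the direct sum of two copies of one subspace, placed on the two opposite faces in direction $j$. Hence $\mathrm{in}(U_j)$ is invariant under flipping the $j$th coordinate. It contains $\mathrm{in}(U)$, so at most $3\eta$ edges in direction $j$ leave $\mathrm{in}(U)$. By the edge-isoperimetric inequality \cite{Har}, at least $d\log_2(2^k/d)$ edges leave any set of $d$ vertices of the cube.
\end{proof}

\begin{lemma}\label{lem:shell}
For all sufficiently large $m$ and all $0<E\le3n/5$, the number of $v\in B_m$ with $\pi\|v\|^2=E$ is at most
$$
\exp\Big(E-\frac{E}{20000\,m}\Big).
$$
\end{lemma}

\begin{proof}
Let $S$ be the set of these vectors. We may assume that it is nonempty, so $E\ge\pi\sqrt n$. Write $B_m=B_2\otimes M$ with $M=B_{m-2}$. By Theorem \ref{thm:stable}, there is $t\ge1$ with $t=1+O(n^{-1/700})$ and $A=\ell_M(t)\le\log2$. For a random element $X$ of $S$, with any law, define
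$$
\Delta(X)=tE+4A-H(X).
$$

First, we derive consequences of Lemma \ref{lem:three} that hold for every such $X$. Note that $\sum_je_j=E$. Any three of the $u_j$ determine the fourth modulo $2M$. Averaging the four resulting chain rules gives
$$
H(X)\le H(c)+\sum_j\Big(\tfrac34H(u_j|c)+\tfrac14H(u_j|x_j)\Big).
$$
The sum is at most $\frac78tE+4A$ by \eqref{ent1} and \eqref{ent2}. It is also at most $\frac32tE+6A-3H(c)$ by \eqref{ent3}. Hence
\begin{equation}\label{range}
\tfrac18tE-\Delta(X)\le H(c)\le\tfrac14tE+A+\tfrac12\Delta(X).
\end{equation}
Given $y$, each of $u_1,u_2$ determines the other modulo $2M$, and likewise for $u_3,u_4$. Averaging two chain rules and using \eqref{ent3}, we get
\begin{equation}\label{chain}
H(X)\le H(c,y)+\tfrac12\sum_j\big(H(u_j|c)+H(u_j|x_j)\big)\le H(c,y)+tE+4A-2H(c).
\end{equation}

Let $Z\in V^{\otimes(m-1)}$ be the class of $(u_1,u_2)\in D\otimes M$ modulo $\phi$. It carries the same information as $(c,y)$. Moreover, $c=\lambda_0^{(1)}Z$ for a nonzero form $\lambda_0$. So \eqref{chain} reads $2H(\lambda_0^{(1)}Z)\le H(Z)+\Delta(X)$. We may permute the last $m-1$ tensor factors of $B_m$ and apply automorphisms of $D$ to them. This changes neither $H(Z)$ nor $\Delta(X)$. By Lemma \ref{lem:BW}c), we obtain
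\begin{equation}\label{half}
2H(\lambda^{(j)}Z)\le H(Z)+\Delta(X)\qquad\text{for all $j$ and all }\lambda\ne0 .
\end{equation}
For $\lambda\ne\lambda'$, the pair $(\lambda^{(j)}Z,\lambda'^{(j)}Z)$ determines $Z$. Thus $I(\lambda^{(j)}Z;\lambda'^{(j)}Z)\le\Delta(X)$, and in particular $\Delta(X)\ge0$. Since $\lambda^{(j)}c$ is a function of $\lambda^{(j+1)}Z$, also
\begin{equation}\label{indep}
I(\lambda^{(j)}c\,;\lambda'^{(j)}c)\le\Delta(X)\qquad\text{for }1\le j\le m-2 .
\end{equation}

Next, we pass to a law under which $c$ is nearly uniform on a coset of a subspace. Let $X$ be uniform on $S$, and put $\Delta=\Delta(X)$. Choose a nonzero form $\lambda_1\ne\lambda_0$, and put $z=c+\lambda_1^{(1)}Z=(\lambda_0+\lambda_1)^{(1)}Z$. Then $I(c;z)\le\Delta$. By Theorem \ref{thm:PFR}b) and \eqref{half}, the average of $d(c\,|\,z)$ is at most $3\Delta$. For each value of $z$, Theorem \ref{thm:PFR}a) gives a subspace $U_z\subset V^{\otimes(m-2)}$. With $\omega=(z,\,c\bmod U_z)$, we get
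\begin{equation}\label{avg}
I(c;\omega)+\big(\E\log|U_z|-H(c|\omega)\big)\le\Delta+33\Delta=34\Delta .
\end{equation}

For each value of $\omega$, define $X_\omega$ as follows. Draw a class $c_\omega$ from the conditional law of $c$, and then draw a uniform element of $S$ with that class. The average of $H(X_\omega)$ is $H(c|\omega)+H(X|c)=H(X)-I(c;\omega)$. So by \eqref{avg} we can fix $\omega$, and with it $U=U_z$, such that
$$
\kappa_1=H(X)-H(X_\omega),\qquad\kappa_2=\log|U|-H(c_\omega)
$$
satisfy $\kappa_1+\kappa_2\le34\Delta$. Both are nonnegative, because $X$ is uniform on $S$ and $c_\omega$ lies in one coset of $U$.

Finally, we apply Lemma \ref{lem:iso} to $U$. For any linear map $f$, counting the fibers gives $H(f(c_\omega))\ge\log|f(U)|-\kappa_2$. Since $\Delta(X_\omega)=\Delta+\kappa_1$, the bound \eqref{indep} for $X_\omega$ gives
$$
\log|\lambda^{(j)}U|+\log|\lambda'^{(j)}U|-\log|U|\le\Delta+\kappa_1+2\kappa_2\le69\Delta .
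$$
So we may take $\eta=100\Delta$. With $d=\dim U$, the bound \eqref{range} for $X_\omega$ gives
$$
\tfrac18tE-35\Delta\le d\log2\le\tfrac14tE+A+35\Delta .
$$
Suppose that $\Delta\le E/m$. Since $3/(5\log2)<0.87$, for large $m$ we have $E/8\le d\le0.9\cdot2^{m-2}$. As $\log_2(1/0.9)>1/7$, Lemma \ref{lem:iso} yields $E/56\le300m\Delta$. Thus $\Delta\ge E/(16800m)$, which also holds if $\Delta>E/m$. The claim follows from $\log|S|=tE+4A-\Delta$, because $(t-1)E+4A=o(E/m)$ uniformly for $E\ge\pi\sqrt n$.
\end{proof}

We now come to the optimality theorem. As before, its interpretation precedes its proof.

\begin{thm}\label{thm:main}
Let $N=2^{m+1}$. There are $\epsilon_m\to0$ such that
$$
\psi_{B_m}(x)\le(1+\epsilon_m)\,\psi_\Lambda(x)
$$
for all $x>0$ and all lattices $\Lambda$ of dimension $N$ and volume $1$. Moreover,
$$
\lim_{m\to\infty}\ \sup_{x>0}\ \left|\frac{\psi_{B_m}(x)}{1+(\pi/x)^{N/2}}-1\right|=0 .
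$$
\end{thm}

\begin{interpretation}
The theorem has the following consequences for coset codes.
\begin{itemize}
\item[i)] It is proposed in \cite{KH} to keep Bob's lattice orthogonal, so that Gray labeling remains available, and to skew only Eve's lattice. Take $\Lambda_b=\Z[i]^n$ and its upper triangular sublattice $\Lambda_e=D^{\otimes m}$. Whatever Eve's noise variance is, no sublattice of the same index improves the ECDP bound \eqref{bounds} by more than the factor $1+\epsilon_m$.
\item[ii)] We have $\psi_{B_m}(\pi)\to2$. So the secrecy gain at the symmetry point satisfies
$$
\frac{\psi_{\Z^N}(\pi)}{\psi_{B_m}(\pi)}=\Big(\frac12+o(1)\Big)\psi_\Z(\pi)^N,\qquad\psi_\Z(\pi)=1.0864\ldots
$$
This is the value obtained in \cite{BS,OSB} by averaging over all even unimodular lattices.
\end{itemize}
\end{interpretation}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
For a lattice $\Lambda$ of dimension $2n$ and volume $1$, put $Q_\Lambda(t)=\psi_\Lambda(\pi t)/(1+t^{-n})$. By \eqref{poisson}, $Q_\Lambda(t)=Q_{\Lambda^\star}(1/t)$. It therefore suffices to show that $Q_{B_m}(t)\to1$ and $\inf_\Lambda Q_\Lambda(t)\ge1-o(1)$, both uniformly for $t\ge1$. The lower bound is essentially contained in \cite{CdCI}. We include a proof because one argument gives both statements.

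Let $\mu_\Lambda$ be the law of $\pi\|v\|^2/n$ when $v\in\Lambda$ is drawn with probability proportional to $e^{-\pi\|v\|^2}$. For $0<s<n$, formula \eqref{poisson} at $t=1-s/n$ reads
$$
\int e^{s\xi}\,d\mu_\Lambda(\xi)=(1-s/n)^{-n}\int e^{-s\xi/(1-s/n)}\,d\mu_{\Lambda^\star}(\xi).
$$
For each fixed $s$, the right side stays bounded as $n\to\infty$. So any sequence of lattices with $n\to\infty$ has a subsequence along which $\mu_\Lambda\to\mu$ and $\mu_{\Lambda^\star}\to\mu^\star$ weakly, with convergence of all exponential moments. In the limit, $\int e^{s\xi}d\mu=\int e^{s(1-\xi)}d\mu^\star$ for all $s>0$. Hence $\mu$ is the image of $\mu^\star$ under $\xi\mapsto1-\xi$, and both are supported on $[0,1]$.

Take $\Lambda=B_m$, so that $\mu=\mu^\star$. Squared norms in $B_m$ are integer multiples of $n^{-1/2}$, and the nonzero ones are at least $\sqrt n$. By Lemma \ref{lem:shell},
$$
\mu_{B_m}\big((0,3/5]\big)\le n^{3/2}\exp\Big(-\frac{\pi\sqrt n}{20000\,m}\Big)\to0 .
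$$
So $\mu$ has no mass in $(0,3/5)$, and by symmetry none in $(2/5,1)$. Every limit $\mu$ thus gives mass $1/2$ to each of $0$ and $1$. Consequently,
$$
1/\psi_{B_m}(\pi)=\mu_{B_m}(\{0\})=\mu_{B_m}([0,1/2])-o(1)\to1/2,
$$
and for each $s\ge0$,
$$
\psi_{B_m}\big(\pi(1+s/n)\big)=\psi_{B_m}(\pi)\int e^{-s\xi}\,d\mu_{B_m}(\xi)\to1+e^{-s}.
$$
These functions of $s$ are decreasing and at least $1$, and their limit is continuous and tends to $1$. So the convergence is uniform on $[0,\infty)$. The same is true of $1+(1+s/n)^{-n}$. Hence $Q_{B_m}\to1$ uniformly for $t\ge1$.

For the lower bound, suppose that $Q_\Lambda(1+s/n)\le1-\epsilon$ along a sequence of lattices $\Lambda$ and numbers $s\ge0$, with $\epsilon>0$ fixed and $n\to\infty$. Since $\psi_\Lambda\ge1$, the numbers $s$ are bounded. By \eqref{poisson}, $t^n\psi_\Lambda(\pi t)$ increases with $t$, so $\psi_\Lambda(\pi)=\psi_{\Lambda^\star}(\pi)$ is bounded too. Pass to a subsequence on which $s\to s_0$, $\psi_\Lambda(\pi)\to\theta$, and the measures converge. The zero vectors of $\Lambda$ and $\Lambda^\star$ give $\mu(\{0\})\ge1/\theta$ and $\mu(\{1\})=\mu^\star(\{0\})\ge1/\theta$. Therefore
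$$
\lim\psi_\Lambda\big(\pi(1+s/n)\big)=\theta\int e^{-s_0\xi}\,d\mu(\xi)\ge1+e^{-s_0}.
$$
This says that $\lim Q_\Lambda(1+s/n)\ge1$, a contradiction.
\end{IEEEproof}

\begin{ex}
Our constants are far from optimal, and the value $2$ is approached already in small dimensions. The known theta series of $\Z^2$, $D_4$, $E_8$ and the Barnes--Wall lattices of dimensions $16$ and $32$ \cite{CS} give the following rounded values.
$$
\begin{array}{c|ccccc}
N&2&4&8&16&32\\\hline
\psi_{B_m}(\pi)&1.180&1.286&1.456&1.708&1.996\\
\psi_{\Z^N}(\pi)&1.18&1.39&1.94&3.77&14.19
\end{array}
$$
\end{ex}

\begin{rem}
Theorem \ref{thm:main} concerns $\psi$, and it does not extend to $\psi-1$. For fixed $t>1$ we have $\psi_{B_m}(\pi t)-1=e^{-\Theta(\sqrt N)}$, by Theorem \ref{thm:stable} and because $B_m$ contains vectors of squared norm $\sqrt n$. So the thresholds in Interpretation \ref{int:stable} are optimal, but for $B_m$ the decay beyond them is slower than the exponential decay of the random lattices in \cite{LLBS}. Also, our optimality statements are about the bounds \eqref{bounds} and not about the exact probabilities.
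\end{rem}

\section{Conclusions}

For the psi function, one explicit family of skewed lattices is asymptotically as good as any lattice can be. The Barnes--Wall lattices come within a factor $1+o(1)$ of the minimum at all noise levels at once, so they can be chosen without knowing the channel. Away from the critical noise level, the same holds for their tensor product with a fixed $\Z[i]$-lattice of volume one exactly when that lattice is stable. For such products, the asymptotic design problem reduces to comparing volumes of sublattices. We have not addressed efficient decoding near the thresholds.

\end{document}
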